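\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\rE{\mathbb{E}}
\def\P{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sH{{\mathsf H}}
\def\sD{{\mathsf D}}
\def\sS{{\mathsf S}}
\def\lm{\lambda^{m}}
\def\Hm{{\mathsf H}^{m}}
\def\hp{{\hat\pi}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Large Deviations Principle for Decentralized Nash Equilibria of Finite Mean-field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a large deviations principle for exact Nash equilibria of discrete-time mean-field games in which each agent observes only her own history. The states, the actions and the horizon are finite, and the data are continuous. The equilibria are assumed to converge to a mean-field equilibrium that is regular (free of certain ties), and to be symmetric unless this limit is pure. The rate function has the relative entropy form found by Saldi for a fixed policy, but the policy must now be determined together with it: at a history that is impossible in the limit, an agent responds to the cheapest large deviation that produces this history. We show that this circular condition determines a unique rate function, through a finite recursion. For Lipschitz data, almost every history-dependent perturbation of the game has finitely many mean-field equilibria, all regular and all limits of symmetric Nash equilibria. We also find the level at which the Nash rate function separates from that of the usual mean-field policy.
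\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper identifies the large deviations of exact Nash equilibria in finite discrete-time mean-field games with decentralized information, where an agent sees her own states and actions and nothing else.

Saldi \cite{Sa21} proved a large deviations principle (LDP) for the empirical measures that arise when all agents use an equilibrium policy of the infinite-population game. His rate function depends on what this policy does at states that the equilibrium flow never visits, because a large deviation can carry a positive fraction of the population there. Optimality in the infinite-population game does not constrain the policy at such states. Thus one equilibrium flow can come with many rate functions. In the $N$-agent game these states have positive probability, and a Nash equilibrium must be optimal at them. We ask which rate function the $N$-agent game selects.

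The obvious candidate comes from dynamic programming against the equilibrium flow, and in general it is the wrong one. An agent who finds herself at such a state learns that the population has left the equilibrium flow, and she responds to the most likely deviation. The rate function decides which deviation is most likely, and it depends in turn on how the other agents respond. We resolve this circularity when the limiting equilibrium is regular and the Nash equilibria are symmetric or have a pure limit (Theorem~\ref{main}). We then show that regularity is generic for Lipschitz, history-dependent data (Theorem~\ref{generic}). The key fact is that the most likely explanation of a surprising history puts mass only on equilibrium histories and on strictly less surprising ones.

LDPs for exact Nash equilibria are known for static games in which all types are observed \cite{LaRa19}, for closed-loop games in which all states are observed \cite{DeLaRa20,CePe19}, and for open-loop games in which all noises are observed \cite{LuTa21}. In these models the agents see the deviation and have nothing to infer. The LDPs in \cite{Sa21,CoZe24} concern policies built from the limiting game, which are approximate equilibria. We know of no earlier LDP for exact equilibria under decentralized information. Section~\ref{compare} gives a detailed comparison.

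Several ideas come from elsewhere. Beliefs at null events are obtained as limits, as in the sequential equilibria of Kreps and Wilson \cite{KrWi82}. Myerson \cite{My00} used large deviations to compute the best replies of voters who condition on being pivotal. Our estimate of beliefs is a form of Gibbs conditioning \cite[Section 3.3]{DeZe98}, and our recursion is modeled on Dijkstra's algorithm \cite{Di59}. The genericity proof follows Harsanyi \cite{Ha73} in solving for the costs in terms of the equilibrium. It also uses the familiar link between differentiability of a value function and uniqueness of the minimizer.

\medskip
\noindent\textbf{Notation.}
We write $\P(\mathsf E)$ for the probability measures on $\mathsf E$ and $R(\,\cdot\,|\,\cdot\,)$ for relative entropy. We set $\inf\emptyset=\min\emptyset=\infty$. Random elements $Z_N$ of a compact metric space satisfy the LDP with a lower semicontinuous rate function $I$ if $\limsup\frac1N\log\rP\{Z_N\in C\}\le-\inf_CI$ for closed $C$ and $\liminf\frac1N\log\rP\{Z_N\in O\}\ge-\inf_OI$ for open $O$. The index $N$ may run through a subsequence.

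\section{Game Model}

The state space $\sX$ and the action space $\sA$ are finite, and time runs through $0,\ldots,T$. A \emph{word} is an alternating string $u=x_0a_0x_1a_1\cdots$ of length $|u|\le L:=2T+2$. A word of length $2t+1$ is a \emph{history} at time $t$, and a word of length $L$ is a \emph{path}. Let $\sH$ and $\Omega$ be the sets of histories and paths. When $h$ and $t$ occur in one formula, $t$ is the time of $h$.

For $\lambda\in\P(\Omega)$, let $\lambda(u)$ be the mass of the paths that begin with $u$, and let $\lambda_t$ be the law of $x_t$. We say that $\lambda$ \emph{charges} $u$ if $\lambda(u)>0$, and we then put $\lambda(z|u)=\lambda(uz)/\lambda(u)$.

A \emph{policy} $\pi$ assigns a law $\pi(\,\cdot\,|h)\in\P(\sA)$ to each history. In the $N$-agent game with profile $\boldsymbol\pi^N=(\pi^{N,1},\ldots,\pi^{N,N})$, the initial states are i.i.d.\ with law $\mu(0)$. Given the past, the agents draw independently
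\[
a_i(t)\sim\pi^{N,i}(\,\cdot\,|h_i(t)),\qquad x_i(t+1)\sim p^{e^N(t)}(\,\cdot\,|h_i(t),a_i(t)).
\]
Here $h_i(t)$ is the history of Agent $i$ and $e^N(t)$ is the empirical measure of the states. Agent $i$ minimizes
\[
W_i^N(\boldsymbol\pi^N)=\rE\sum_{t=0}^Tc\big(h_i(t),a_i(t),e^N(t)\big).
\]
Markov models are those in which $p$ and $c$ depend on $h$ only through its time and its last state. We write $d^N\in\P(\Omega)$ for the empirical measure of the $N$ paths. The following assumption is in force throughout.

\begin{assumption}
The functions $p^\mu(x|h,a)$ and $c(h,a,\mu)$ are continuous in $\mu\in\P(\sX)$.
\end{assumption}

A profile is a \emph{Nash equilibrium} if no agent can lower her cost by changing her policy. It is \emph{symmetric} if all agents use the same policy. The game is finite and symmetric and has perfect recall, so symmetric Nash equilibria exist for every $N$ \cite{Na51,Ku53}.

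To describe the infinite-population game, fix $\pi$ and $\lambda\in\P(\Omega)$, and define the law of the next letter by
\[
\kappa^{\pi,\lambda}(\,\cdot\,|\emptyset)=\mu(0),\qquad
\kappa^{\pi,\lambda}(\,\cdot\,|h)=\pi(\,\cdot\,|h),\qquad
\kappa^{\pi,\lambda}(\,\cdot\,|ha)=p^{\lambda_t}(\,\cdot\,|h,a).
\]
Let $\Lambda^{\pi,\lambda}\in\P(\Omega)$ be the law generated by these kernels. Since $\kappa^{\pi,\lambda}(\,\cdot\,|u)$ depends on $\lambda$ only through words of length at most $|u|$, the equation $\lambda=\Lambda^{\pi,\lambda}$ has exactly one solution for each $\pi$. Let $W_\lambda(\pi)$ be the expectation of $\sum_tc(h(t),a(t),\lambda_t)$ under $\Lambda^{\pi,\lambda}$. Put
\[
Q^\lambda(h,a)=c(h,a,\lambda_t)+\sum_xp^{\lambda_t}(x|h,a)\min Q^\lambda(hax,\cdot\,),
\]
without the sum when $t=T$, and let $B^\lambda(h)$ be the set of minimizers of $Q^\lambda(h,\cdot\,)$. Telescoping gives
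\begin{equation}\label{regret}
W_\lambda(\pi)-\min W_\lambda=\sum_{h,a}\Lambda^{\pi,\lambda}(ha)\big[Q^\lambda(h,a)-\min Q^\lambda(h,\cdot\,)\big].
\end{equation}

A law $\lm$ is a \emph{mean-field equilibrium} if $\lm=\Lambda^{\pi,\lm}$ for some minimizer $\pi$ of $W_{\lm}$. We write $\Hm$ for the set of histories that it charges. It is \emph{pure} if $\lm(\,\cdot\,|h)$ is a Dirac measure for all $h\in\Hm$.

\subsection{Main Result}

We begin with a law of large numbers of a standard kind; see \cite{La16} for continuous time.

\begin{theorem}\label{lln}
Every sequence of Nash equilibria has a subsequence along which $d^N$ converges in probability to a mean-field equilibrium.
\end{theorem}

\begin{proof}
Let $r^\pi(u)$ be the product of $\pi(a|h)$ over the prefixes $ha$ of $u$. Both $\Lambda^{\pi,\lambda}$ and $W_\lambda(\pi)$ are linear in $r^\pi$. The functions $r^\pi$ are exactly the nonnegative solutions of $r(\emptyset)=1$, $r(ux)=r(u)$ and $\sum_ar(ha)=r(h)$, so they form a compact convex set. Pass to a subsequence with $\frac1N\sum_jr^{\pi^{N,j}}\to r^\pi$, and let $\lambda=\Lambda^{\pi,\lambda}$.

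By Chebyshev's inequality, the empirical measure of independent paths with laws $\Lambda^{\pi^{N,j},\lambda}$ converges in probability to $\lambda$. Couple Agent $j$ with the $j$th path, using a maximal coupling of the next letters for as long as the two words agree. If the fraction of separated pairs at time $t$ tends to zero in probability, then $e^N(t)\to\lambda_t$. By continuity of $p$, the probability that a given pair separates at the next transition then tends to zero, uniformly in $j$. By induction, $d^N\to\lambda$.

The argument is unchanged if, for each $N$, one agent switches to an arbitrary policy. Hence $W_i^N(\boldsymbol\pi^N_{-i},\pi')\to W_\lambda(\pi')$ uniformly in $i$ and $\pi'$. The Nash property gives
\begin{equation}\label{allopt}
\max_iW_\lambda(\pi^{N,i})\longrightarrow\min W_\lambda .
\end{equation}
By linearity, $\pi$ minimizes $W_\lambda$.
\end{proof}

For a policy $\pi$, define
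\[
I^\pi(\lambda)=R\big(\lambda\,\big|\,\Lambda^{\pi,\lambda}\big).
\]
This is the rate function of $d^N$ when everyone uses $\pi$ (Lemma~\ref{types}). It is lower semicontinuous, because $R$ is jointly lower semicontinuous and $\Lambda^{\pi,\lambda}$ is continuous in $\lambda$.

\begin{definition}
A \emph{completion} of a mean-field equilibrium $\lm$ is a policy $\pi$ that equals $\lm(\,\cdot\,|h)$ at each $h\in\Hm$ and is deterministic elsewhere. The \emph{level} of a history is
\[
s^\pi(h)=\inf\{I^\pi(\lambda):\lambda(h)>0\}.
\]
A history is \emph{rare} for $\pi$ if $h\notin\Hm$ and $s^\pi(h)<\infty$. An \emph{explanation} of a rare history is a limit point of a minimizing sequence for this infimum.
\end{definition}

There are finitely many completions, and for each of them $\lm$ is the only zero of $I^\pi$.

\begin{definition}
A mean-field equilibrium $\lm$ is \emph{regular} if the following hold.
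\begin{itemize}
\item[(R1)] For each $h\in\Hm$, the support of $\lm(\,\cdot\,|h)$ is all of $B^{\lm}(h)$.
\item[(R2)] For each completion $\pi$, each rare history $h$ has only one explanation $\eta^{\pi,h}$, and $B^{\eta^{\pi,h}}(h)$ consists of one action.
\end{itemize}
A completion $\pi$ is \emph{self-consistent} if it plays this action at each of its rare histories.
\end{definition}

\begin{theorem}\label{main}
Let $\lm$ be a regular mean-field equilibrium.
\begin{itemize}
\item[(a)] It has a self-consistent completion $\hp$. Any other self-consistent completion has the same rate function and agrees with $\hp$ at all rare histories.
\item[(b)] Let $\boldsymbol\pi^N$ be Nash equilibria under which $d^N\to\lm$ in probability. Suppose that they are symmetric or that $\lm$ is pure. Then, for all large $N$, every agent plays exactly $\hp$ at every history that is rare for $\hp$, and $d^N$ satisfies the LDP with rate function $I^{\hp}$.
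\item[(c)] If $\lm$ is pure, then $(\hp,\ldots,\hp)$ is an exact Nash equilibrium for all large $N$, and the equilibria in (b) eventually coincide with it at all histories of positive probability.
\end{itemize}
\end{theorem}

To see how often regularity holds, take $\phi\in\R^{\sH}$ and $\xi\in\R^{\sH\times\sA}$. The \emph{game $(\phi,\xi)$} has initial law, transitions and costs
\begin{gather*}
\mu_\phi(0)(x)\propto\mu(0)(x)e^{\phi(x)},\qquad p_\phi^\mu(x|h,a)\propto p^\mu(x|h,a)e^{\phi(hax)},\\
c_\xi(h,a,\mu)=c(h,a,\mu)+\xi(ha).
\end{gather*}
This perturbation does not change which transitions are possible.

\begin{theorem}\label{generic}
Suppose that $p$ and $c$ are Lipschitz in $\mu$. For Lebesgue almost every $(\phi,\xi)$, the game $(\phi,\xi)$ has finitely many mean-field equilibria. Each of them is regular, and each is the limit of $d^N$ under some sequence of symmetric Nash equilibria.
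\end{theorem}

For almost every such game, the three theorems describe the large deviations of symmetric Nash equilibria completely. Every sequence of them has a subsequence that satisfies an LDP. The rate functions that occur are exactly the functions $I^{\hp}$, one for each mean-field equilibrium.

Here is an example with $T=1$. Let $\sX=\{0,1,2\}$ and $\sA=\{0,1\}$, and let $\mu(0)$ be uniform on $\{0,1\}$. An agent at $x$ is pushed by overcrowding to state $2$ with probability $(\mu(x)-\frac34)^+$, and otherwise stays at $x$. The cost is $a$ at time $0$ and $a(\frac23-\mu(\{1\}))$ at time $1$. In the unique mean-field equilibrium nobody moves and everyone plays $0$.

For every completion, the rare histories are $(0,0,2)$ and $(1,0,2)$. Both have level $\frac34\log3-\log2$, the relative entropy of $(\frac34,\frac14)$ with respect to $(\frac12,\frac12)$. The only explanation of $(x,0,2)$ is that three quarters of the agents start at $x$, nobody moves, and everyone plays $0$. Thus the equilibrium is regular, and $\hp$ plays $1$ after $(1,0,2)$ and $0$ after $(0,0,2)$. By Theorems~\ref{lln} and~\ref{main}, for large $N$ this is the only Nash equilibrium, up to histories of probability zero. It is not a Markov policy, although the model is Markov.

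Symmetry cannot be dropped in (b) when $\lm$ is not pure. Let the agents choose between two identical roads and pay the fraction of the population on their road. For even $N$, a deterministic equal split is a Nash equilibrium with no fluctuations at all.

\section{Comparison with Prior Literature}\label{compare}

For a fixed policy, the formula for $I^\pi$ appears in \cite[Remark 1]{Sa21} and, under other assumptions, in \cite{MoZa03,Fi14}. The rate function $J$ in the main theorem of \cite{Sa21} is its contraction to the state-action marginals. What is new here is the identification of the policy. The refinement in \cite{CaDiZo26} selects among equilibrium laws by means of exogenous trembles. Ours keeps the law and selects the behavior off its support, using only the randomness of the $N$-agent game.

To compare the rate functions of two policies, define for $0\le n\le L$
\begin{equation}\label{chain}
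I_n^\pi(\lambda)=\sum_{|u|<n,\ \lambda(u)>0}\lambda(u)\,R\big(\lambda(\,\cdot\,|u)\,\big|\,\kappa^{\pi,\lambda}(\,\cdot\,|u)\big).
\end{equation}
By the chain rule for relative entropy, $I^\pi=I_L^\pi$. Let $\Gamma_n^\pi\lambda$ be the unique law $\lambda'$ that agrees with $\lambda$ on words of length at most $n$ and satisfies
\begin{equation}\label{continue}
\lambda'(uz)=\lambda'(u)\,\kappa^{\pi,\lambda'}(z|u)\qquad(n\le|u|<L).
\end{equation}
The map $\Gamma_n^\pi$ is continuous, and $I^\pi(\Gamma_n^\pi\lambda)=I_n^\pi(\lambda)\le I^\pi(\lambda)$. Consequently
\begin{equation}\label{level}
s^\pi(h)=\inf\{I_{|h|}^\pi(\lambda):\lambda(h)>0\}.
\end{equation}

\begin{lemma}\label{agree}
Let two completions $\pi,\pi'$ agree on $\sD\subset\sH$, let $n\le L$, and put
\begin{equation}\label{sigma}
\sigma=\min\{s^\pi(g):g\in\sH\setminus\sD,\ |g|<n\}.
\end{equation}
Then $\min(I_n^\pi,\sigma)=\min(I_n^{\pi'},\sigma)$.
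\end{lemma}

\begin{proof}
If $\lambda$ charges no history $g\notin\sD$ with $|g|<n$, the two sums \eqref{chain} are equal. Otherwise take a shortest such $g$. Then $I_{|g|}^{\pi'}(\lambda)=I_{|g|}^\pi(\lambda)\ge s^\pi(g)\ge\sigma$.
\end{proof}

Let $\lm$ be regular. Let $\pi^m$ be a completion given by dynamic programming, so that $\pi^m(\,\cdot\,|h)$ is supported on $B^{\lm}(h)$ for every $h$. Define
\[
s^*=\min\{s^{\hp}(h):\hp(\,\cdot\,|h)\ne\pi^m(\,\cdot\,|h)\}.
\]
The policy $\pi^m$ predicts the large deviations of the equilibria in Theorem~\ref{main}(b) correctly up to the level $s^*$, and not beyond.

\begin{proposition}\label{threshold}
We have $s^*>0$ and $\min(I^{\hp},s^*)=\min(I^{\pi^m},s^*)$. For each finite $s>s^*$ there is a law $\lambda$ with $I^{\hp}(\lambda)<s$ and $I^{\pi^m}(\lambda)=\infty$. If the supports of the laws $p^\mu(\,\cdot\,|h,a)$ do not depend on $\mu$, then $s^*=\infty$.
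\end{proposition}

\begin{proof}
By lower semicontinuity, a rare history of level zero has explanation $\lm$. By (R2) the two policies agree there, so $s^*>0$. The identity is Lemma~\ref{agree} with $n=L$.

If $s>s^*$, take $h$ attaining $s^*$ and $\lambda$ with $\lambda(h)>0$ and $I^{\hp}(\lambda)<s$. Then $\lambda(\,\cdot\,|h)=\hp(\,\cdot\,|h)$, which is singular to $\pi^m(\,\cdot\,|h)$. Finally, if the supports are constant, then every $\Lambda^{\hp,\lambda}$ has the same support as $\lm$, and no history is rare.
\end{proof}

In the overcrowding example, $s^*=\frac34\log3-\log2$. That example is not covered by \cite{Sa21}, where the next state must be continuous in the mean field for each value of the noise. We now show that the same effect occurs under the assumptions of \cite{Sa21}, with the Markov policies used there.

For this example only, let $\sX=\sA=[-2,2]$ and $T=2$, and write $\langle\mu\rangle$ for the mean of $\mu$. The initial states are $\pm1$ with equal probabilities, and
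\[
x_i(1)=\langle e^N(0)\rangle+w_i,\qquad x_i(2)=a_i(1),
\]
where the $w_i$ are independent and uniform on $[-1,1]$. (To define the first map for all measures, truncate it to $\sX$; the truncation is never active.) The cost is that of a beauty contest \cite{MoSh02}:
\[
a_i(0)^2+\big(a_i(1)-\langle e^N(1)\rangle\big)^2+\big(x_i(2)-\langle e^N(2)\rangle\big)^2+a_i(2)^2.
\]
Optimal actions at times $0$ and $2$ vanish, so we describe a policy by its action at time $1$.

\begin{proposition}
This game has a unique mean-field equilibrium flow, and its dynamic programming policy is $0$. For each $N\ge2$ it has a unique Nash equilibrium in Markov policies, up to null sets. The state-action empirical measures of these equilibria satisfy the LDP with the rate function that \cite{Sa21} assigns to the policy
\[
g(x)=2\sgn(x)\big(e^{(|x|-1)^+/4}-1\big).
\]
This rate function is finite at a flow where that of the policy $0$ is infinite.
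\end{proposition}

\begin{proof}
In the limit $\langle\mu(1)\rangle=0$, so the best action at every state is $\langle\mu(2)\rangle/2$. Consistency forces it to be $0$.

In the $N$-agent game, let $\bar a_{-i}$ be the average action of the other agents at time $1$. The unique best reply is
\[
a_i(1)=(1-\beta_N)\,\rE[\langle e^N(1)\rangle\,|\,x_i(1)]+\beta_N\,\rE[\bar a_{-i}\,|\,x_i(1)],
\]
where $\beta_N=(1-1/N)^2/(1+(1-1/N)^2)$ increases to $\frac12$. This is a contraction on profiles in the essential supremum norm. So the equilibrium is unique, pure and symmetric.

Put $M=\langle e^N(0)\rangle$. Given $x_i(1)=x$, the law of $M$ is its prior law conditioned on $[x-1,x+1]$. Write $\rE_x$ for this conditional expectation, and put $\bar f(v)=\frac12\int_{v-1}^{v+1}f$. The equilibrium policy $g^N$ is the fixed point of the $\frac12$-contraction
\[
\mathcal T_Nf(x)=(1-\beta_N)\Big(\frac xN+\Big(1-\frac1N\Big)\rE_xM\Big)+\beta_N\,\rE_x\bar f(M).
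\]

Let $v(x)=\sgn(x)(|x|-1)^+$. We claim that $\sup_x\rE_x|M-v(x)|\to0$. For $|x|\le1$ the conditioning event has probability at least $\frac12$, so $\rE_x|M|\le2\rE|M|$. For $x>1$ we use the binomial inequality $\rP\{M=v+2/N\}\le(1-v)\rP\{M=v\}$, valid at atoms $v\ge0$. If $v_0$ is the first atom with $v_0\ge v(x)$, it bounds the conditional probability of $\{M\ge v_0+2\delta\}$ by $(N+1)(1-\delta)^{N\delta/2-1}$ for $0<\delta<1$. The case $x<-1$ is symmetric, and the claim follows.

Hence $\mathcal T_Ng(x)\to\frac12v(x)+\frac12\bar g(v(x))$ uniformly. This limit equals $g(x)$, because $\bar g$ is odd and $\bar g(v)=4(e^{v/4}-1)-v$ on $[0,1]$. Therefore $\|g^N-g\|_\infty\le2\|\mathcal T_Ng-g\|_\infty\to0$.

The main theorem of \cite{Sa21} gives the LDP under an equilibrium policy when the state and action maps are continuous for each value of the noise. It applies to $g$, which is the equilibrium policy when the two middle cost terms are replaced by $(a_i(1)-g(x_i(1)))^2$. With the same noise, the systems under $g^N$ and $g$ differ by at most $\|g^N-g\|_\infty$ in every coordinate. They are exponentially equivalent and so satisfy the same LDP \cite[Theorem 4.2.13]{DeZe98}. Finally, the flow generated by $g$ from the initial law $\delta_1$ has rate $\log2$. It gives mass to nonzero actions, so its rate under the policy $0$ is infinite.
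\end{proof}

\section{Proof of Large Deviations Principle}

In Sections~\ref{recursion} and~\ref{beliefs}, $\lm$ is a regular mean-field equilibrium. We first solve the self-consistency problem, and then show that Nash equilibria follow its solution one history at a time. Section~\ref{gen} proves Theorem~\ref{generic}.

\subsection{The Self-consistent Completion}\label{recursion}

The next lemma removes the circularity. It applies to all histories charged by an explanation, including those at later times than the history being explained.

\begin{lemma}\label{descent}
Let $h$ be rare for a completion $\pi$, and let $\eta=\eta^{\pi,h}$. Then $\eta=\Gamma_{|h|}^\pi\eta$, and every history $g\notin\Hm$ charged by $\eta$ satisfies $s^\pi(g)<s^\pi(h)$.
\end{lemma}

\begin{proof}
If $\lambda^k\to\eta$ is a minimizing sequence for $s^\pi(h)$, then so is $\Gamma_{|h|}^\pi\lambda^k$. Continuity and (R2) give the first claim.

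By lower semicontinuity, $I^\pi(\eta)\le s^\pi(h)$. If $\eta$ charges some $g\notin\Hm$, then $\eta\ne\lm$, so $I^\pi(\eta)>0$. Let $n$ be the greatest length of a word whose term in \eqref{chain} is positive. Then $\eta=\Gamma_{n+1}^\pi\eta$. For $0<\varepsilon<1$ put
\[
\eta^\varepsilon=\Gamma_{n+1}^\pi\big((1-\varepsilon)\eta+\varepsilon\,\Gamma_n^\pi\eta\big).
\]
This law agrees with $\eta$ on words of length at most $n$. At a charged word $u$ of length $n$, its conditional law is $(1-\varepsilon)\eta(\,\cdot\,|u)+\varepsilon\kappa^{\pi,\eta}(\,\cdot\,|u)$. So the terms of \eqref{chain} with $|u|<n$ are unchanged, and those with $|u|>n$ are zero. By convexity, those with $|u|=n$ are at most $1-\varepsilon$ times their former values. Thus $I^\pi(\eta^\varepsilon)<I^\pi(\eta)\le s^\pi(h)$. Since $\eta^\varepsilon\to\eta$ as $\varepsilon\to0$, the law $\eta^\varepsilon$ charges $g$ for small $\varepsilon$.
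\end{proof}

Let $\Hm\subset\sD\subset\sH$. We call $h\notin\sD$ \emph{first outside $\sD$} for $\pi$ if $s^\pi(h)<\infty$ and $(s^\pi(h),|h|)$ is lexicographically minimal among the histories outside $\sD$. Such a history has two properties. The number $\sigma$ in \eqref{sigma}, with $n=|h|$, exceeds $s^\pi(h)$. Also, by Lemma~\ref{descent}, all histories charged by $\eta^{\pi,h}$ lie in $\sD$.

\begin{lemma}\label{local}
Let the completions $\pi,\pi'$ agree on $\sD\supset\Hm$, and let $h$ be first outside $\sD$ for $\pi$. Then $s^{\pi'}(h)=s^\pi(h)$ and $\eta^{\pi',h}=\eta^{\pi,h}$.
\end{lemma}

\begin{proof}
Put $n=|h|$, $s=s^\pi(h)$ and $\eta=\eta^{\pi,h}$. Since $\sigma>s$, Lemma~\ref{agree} and \eqref{level} give $s^{\pi'}(h)=s$. Let $\lambda^k\to\eta$ be a minimizing sequence for $\pi$. Then $I_n^\pi(\lambda^k)\to s$, and so $I_n^{\pi'}(\lambda^k)\to s$. Hence $\Gamma_n^{\pi'}\lambda^k$ is a minimizing sequence for $\pi'$, and $\eta^{\pi',h}=\Gamma_n^{\pi'}\eta$. Now $\eta$ satisfies \eqref{continue} for $\pi$ and charges only histories at which $\pi=\pi'$. It therefore satisfies \eqref{continue} for $\pi'$, and $\Gamma_n^{\pi'}\eta=\eta$.
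\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Start with $\sD_0=\Hm$ and any completion $\pi_0$. At step $k$, choose a history $h_k$ that is first outside $\sD_{k-1}$ for $\pi_{k-1}$, if there is one. Put $\sD_k=\sD_{k-1}\cup\{h_k\}$. Obtain $\pi_k$ from $\pi_{k-1}$ by playing at $h_k$ the unique best action against $\eta^{\pi_{k-1},h_k}$. The recursion stops after some number $\ell\le|\sH|$ of steps. Put $\hp=\pi_\ell$. All histories outside $\sD_\ell$ have infinite level for $\hp$.

By Lemma~\ref{local}, $h_k$ is rare, with explanation $\eta^{\pi_{k-1},h_k}$, for every completion that agrees with $\pi_{k-1}$ on $\sD_{k-1}$. This applies to $\hp$, which is therefore self-consistent. By induction on $k$, it also shows that any self-consistent $\pi'$ agrees with $\hp$ on $\sD_\ell$. Lemma~\ref{agree}, with $n=L$ and $\sigma=\infty$, then gives $I^{\pi'}=I^{\hp}$.
\end{proof}

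\subsection{Beliefs in the Finite Game}\label{beliefs}

Let $\rP$ be the law of the game under $\boldsymbol\pi^N$, and let $\rP^\pi$ be its law when everyone uses $\pi$. Let $E_i(u)$ be the event that the path of Agent $i$ begins with $u$. She \emph{reaches} $h$ if $\rP(E_i(h))>0$.

In the probability of a joint history, her policy contributes a factor that depends only on her own word. So the conditional law of the joint history given $E_i(h)$ is the same for all her policies that reach $h$. She thus faces a Markov decision problem on her histories. Let $Q_i^N(h,a)$ be her least expected cost from time $t$ on, given $E_i(h)$, when she plays $a$ at $h$. As in \eqref{regret},
\begin{multline}\label{regretN}
W_i^N(\boldsymbol\pi^N)-\min_{\pi'}W_i^N(\boldsymbol\pi_{-i}^N,\pi')\\
=\sum_{h\text{ reached}}\sum_a\rP(E_i(ha))\big[Q_i^N(h,a)-\min Q_i^N(h,\cdot\,)\big].
\end{multline}

We need an upper bound that does not pass to the closure of a set, since the closure of $\{\lambda:\lambda(h)>0\}$ is all of $\P(\Omega)$.

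\begin{lemma}\label{types}
Under $\rP^\pi$, $d^N$ satisfies the LDP with rate function $I^\pi$. For every set $C\subset\P(\Omega)$,
\[
\rP^\pi\{d^N\in C\}\le(N+1)^{|\Omega|}e^{-N\inf_CI^\pi}.
\]
If $\pi$ is a completion and $s^\pi(h)<\infty$, then $\rP^\pi(E_i(h))=e^{-Ns^\pi(h)+o(N)}$.
\end{lemma}

\begin{proof}
A configuration $(\omega_1,\ldots,\omega_N)$ with empirical measure $\lambda$ has probability $\prod_j\Lambda^{\pi,\lambda}(\omega_j)$, as it would for an i.i.d.\ sample from $\Lambda^{\pi,\lambda}$. For every empirical measure $\lambda$ of $N$ paths, the method of types \cite[Lemma 2.1.9]{DeZe98} therefore gives
\[
(N+1)^{-|\Omega|}e^{-NI^\pi(\lambda)}\le\rP^\pi\{d^N=\lambda\}\le e^{-NI^\pi(\lambda)}.
\]
Summing gives the upper bound. If $I^\pi(\lambda)<\infty$, take empirical measures $\lambda^N\to\lambda$ that are carried by the support of $\lambda$. Since $\Lambda^{\pi,\lambda}$ is positive there, $I^\pi(\lambda^N)\to I^\pi(\lambda)$. This gives the lower bound for open sets. Finally, $\rP^\pi(E_i(h)\,|\,d^N)=d^N(h)$, which lies in $[1/N,1]$ when it is positive. The last claim follows by applying both bounds to the open set $\{\lambda:\lambda(h)>0\}$.
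\end{proof}

\begin{lemma}\label{forward}
Let $\eta=\Gamma_n^\pi\eta$. Let the first $n$ letters of the $N$ paths have any joint laws such that $d^N(u)\to\eta(u)$ in probability for $|u|=n$, and let the later letters follow the game dynamics. Suppose that, at each history charged by $\eta$, the policies of all agents but at most one converge to $\pi$, uniformly over these agents. Then $d^N\to\eta$ in probability.
\end{lemma}

\begin{proof}
Suppose that convergence holds for words of length $k\ge n$, and let $|u|=k$. Given the first $k$ letters of all agents, $d^N(uz)$ has variance at most $1/N$ and mean
\[
\frac1N\sum_j1_{E_j(u)}\,\kappa^{\pi^{N,j},d^N}(z|u).
\]
If $\eta(u)=0$, this mean is at most $d^N(u)\to0$. Otherwise it converges to $\eta(u)\kappa^{\pi,\eta}(z|u)=\eta(uz)$. The claim follows by induction.
\end{proof}

We say that the profiles \emph{track} a completion $\pi$ on $\sD$ if, for each $h\in\sD$, the laws $\pi^{N,j}(\,\cdot\,|h)$ converge to $\pi(\,\cdot\,|h)$ uniformly in $j$ and, for large $N$, all have the same support as $\pi(\,\cdot\,|h)$.

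Suppose that this holds. Let $F_n$ be the event that all histories of length less than $n$, of all agents, lie in $\sD$. On $F_n$, the likelihood ratio of the first $n$ letters is a product of at most $N(T+1)$ factors that tend to $1$ uniformly. Hence
\begin{equation}\label{ratio}
\rP(E\cap F_n)=e^{o(N)}\,\rP^\pi(E\cap F_n),
\end{equation}
uniformly over events $E$ determined by the first $n$ letters. Split $F_n^c$ according to the least length $k<n$ at which some agent leaves $\sD$. Each piece lies in $F_k$, is determined by the first $k$ letters, and forces $d^N(g)>0$ for some $g\notin\sD$ with $|g|=k$. By \eqref{ratio} and Lemma~\ref{types}, with $\sigma$ as in \eqref{sigma},
\begin{equation}\label{exit}
\rP(F_n^c)+\rP^\pi(F_n^c)\le e^{-N\sigma+o(N)}.
\end{equation}
If $\sigma=\infty$, both probabilities vanish for large $N$.

The next proposition does not assume that the profiles are equilibria.

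\begin{proposition}\label{belief}
Let $\pi$ be a completion, and suppose that $\pi^{N,j}\to\pi$ on $\Hm$, uniformly in $j$. Let $h$ and $\eta$ be as in one of the following cases.
\begin{itemize}
\item[(i)] $h\in\Hm$ and $\eta=\lm$.
\item[(ii)] The profiles track $\pi$ on some $\sD\supset\Hm$, the history $h$ is first outside $\sD$ for $\pi$, and $\eta=\eta^{\pi,h}$.
\end{itemize}
Then, uniformly in $i$, we have $\rP(E_i(h))\ge e^{-Ns^\pi(h)-o(N)}$ and $Q_i^N(h,\cdot\,)\to Q^\eta(h,\cdot\,)$.
\end{proposition}

\begin{proof}
Take any sequence of agents $i=i_N$, and let Agent $i$ use a fixed deterministic policy from $h$ onward. We show that $d^N\to\eta$ in probability, conditionally on $E_i(h)$. Her transition probabilities and stage costs then converge in probability to those under $\eta$, and so her expected remaining cost converges. Minimizing over the finitely many deterministic continuations gives the claim about $Q_i^N$.

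In case (i), Lemma~\ref{forward} with $n=0$ gives $d^N\to\lm$. It follows that $\rP(E_i(h))\to\lm(h)>0$, so the convergence also holds conditionally.

In case (ii), put $n=|h|$ and $s=s^\pi(h)$, so that $\sigma>s$. By \eqref{ratio}, \eqref{exit} and Lemma~\ref{types},
\begin{equation}\label{lower}
\rP(E_i(h))\ge e^{-o(N)}\big[\rP^\pi(E_i(h))-\rP^\pi(F_n^c)\big]\ge e^{-Ns-o(N)}.
\end{equation}
For $\delta>0$ let
\[
C_\delta=\Big\{\lambda:\lambda(h)>0,\ \max_{|u|=n}|\lambda(u)-\eta(u)|\ge\delta\Big\},\qquad s_\delta=\inf_{C_\delta}I^\pi.
\]
We have $s_\delta>s$, since otherwise a minimizing sequence in $C_\delta$ would yield a second explanation of $h$. The same three estimates give
\[
\rP\{d^N\in C_\delta\}\le e^{-N\min(s_\delta,\sigma)+o(N)}.
\]
On $E_i(h)$ we have $d^N(h)>0$. Dividing by \eqref{lower}, we find that $d^N(u)\to\eta(u)$ for $|u|=n$, in conditional probability given $E_i(h)$. By Lemma~\ref{descent}, $\eta=\Gamma_n^\pi\eta$ and $\eta$ charges only histories in $\sD$. Lemma~\ref{forward} now applies under the conditional law.
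\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
We first check that $\pi^{N,j}\to\hp$ on $\Hm$, uniformly in $j$. It suffices to do so along subsequences as in the proof of Theorem~\ref{lln}, where now $\lambda=\lm$. In the symmetric case,
\[
\pi^{N,j}(a|h)\to r^\pi(ha)/r^\pi(h)=\lm(a|h)\qquad(h\in\Hm).
\]
In the pure case, \eqref{allopt} shows that any limit point of a sequence $\pi^{N,j_N}$ minimizes $W_{\lm}$. By \eqref{regret}, (R1) and induction on time, such a minimizer equals $\hp$ on $\Hm$.

By Proposition~\ref{belief}(i) and (R1), an action outside the support of $\hp(\,\cdot\,|h)$ at $h\in\Hm$ is strictly suboptimal for every agent when $N$ is large. By \eqref{regretN} it is not used. So the equilibria track $\hp$ on $\Hm$.

List the rare histories of $\hp$ in lexicographic order of level and length. Each is first outside the set formed by $\Hm$ and its predecessors in the list. If the equilibria track $\hp$ on that set, Proposition~\ref{belief}(ii) applies. For large $N$, every agent then reaches this history, and by (R2) and self-consistency her only optimal action there is that of $\hp$. By \eqref{regretN} she plays it. By induction, the equilibria track $\hp$ on the set $\sD$ of all histories of finite level.

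For this $\sD$ and $n=L$ we have $\sigma=\infty$. By \eqref{ratio} and \eqref{exit}, $\rP(E)=e^{o(N)}\rP^{\hp}(E)$ uniformly over all events. Lemma~\ref{types} gives the LDP, which proves (b). If $\lm$ is pure, tracking means eventual equality, and this proves the second claim in (c).

Finally, the constant profile $(\hp,\ldots,\hp)$ tracks $\hp$ everywhere and reaches only histories of finite level. Proposition~\ref{belief} applies at each of them. If $\lm$ is pure, $\hp$ plays the unique minimizer of the limit of $Q_i^N(h,\cdot\,)$. So \eqref{regretN} vanishes for large $N$.
\end{proof}

\begin{remark}
Suppose that $\lm$ is pure and $s^*<\infty$, and let everyone use $\pi^m$. Then the largest gain from a unilateral deviation is $e^{-Ns^*+o(N)}$. Indeed, let $h^*$ be the first history in the above list at which $\pi^m\ne\hp$, and let $\sD$ consist of $\Hm$ and the predecessors of $h^*$. The profile tracks $\hp$ on $\sD$. By Proposition~\ref{belief}, the terms of \eqref{regretN} with $h\in\sD$ vanish for large $N$, and the term of $h^*$ is at least $e^{-Ns^*-o(N)}$. By \eqref{exit} with $n=L$, the terms with $h\notin\sD$ sum to at most $e^{-Ns^*+o(N)}$. Thus a profile can be an equilibrium up to an exponentially small error and still have a different rate function from the exact equilibrium.
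\end{remark}

\subsection{Generic Games}\label{gen}

We use two facts from \cite[Chapter 3]{EvGa92}. A locally Lipschitz map is differentiable almost everywhere. If $K:\R^d\to\R^d$ is locally Lipschitz and $C$ is measurable, the area formula states that
\[
\int_C|\det DK|=\int\#\big(C\cap K^{-1}(z)\big)\,dz.
\]
In particular, $K$ maps null sets, and the set where $\det DK=0$, to null sets.

\begin{proof}[Proof of Theorem~\ref{generic}]
\emph{Step 1: coordinates.} The \emph{type} of an equilibrium $\lm$ with a chosen completion is the pair $(\sS,f)$, where $\sS=\{ha:\lm(ha)>0\}$ and $f$ lists the actions of the completion outside $\Hm$. There are finitely many types, so we fix one. The set $\sS$ determines $\Hm$. If $ha\notin\sS$, then no extension of $ha$ lies in $\sS$.

For $y\in\R^{\sS}$, $h\in\Hm$ and $ha\in\sS$, put
\[
V_y(h)=\log\sum_{a':\,ha'\in\sS}e^{y(ha')},\qquad\pi_y(a|h)=e^{y(ha)-V_y(h)}.
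\]
Outside $\Hm$, let $V_y=0$ and let $\pi_y$ play $f$. For $\zeta=(\phi,y)$, let $\lambda^\zeta$ solve $\lambda=\Lambda^{\pi_y,\lambda}$ under the dynamics perturbed by $\phi$, and put $q_\zeta(x|h,a)=p_\phi^{\lambda_t^\zeta}(x|h,a)$. Define $k(\zeta)\in\R^{\sS}$ by
\[
k(\zeta)(ha)=V_y(h)-c(h,a,\lambda_t^\zeta)-\sum_xq_\zeta(x|h,a)V_y(hax),
\]
without the sum when $t=T$. Write $\xi=(\xi_{\sS},\xi')$, where $\xi'$ collects the coordinates outside $\sS$, and put
\[
K(\phi,y,\xi')=(\phi,k(\phi,y),\xi').
\]
The maps $\lambda^\zeta$, $q_\zeta$ and $K$ are locally Lipschitz.

Suppose that the game $(\phi,\xi)$ has an equilibrium $\lm$ with a completion of this type. Set $y(ha)=\log\lm(a|h)+\min Q^{\lm}(h,\cdot\,)$. Then $\pi_y$ is the completion, $\lambda^\zeta=\lm$, and $V_y(h)=\min Q^{\lm}(h,\cdot\,)$ on $\Hm$. By \eqref{regret}, $Q^{\lm}(h,a)=V_y(h)$ on $\sS$. This says that $K(\phi,y,\xi')=(\phi,\xi)$. We call $(\phi,y,\xi')$ the \emph{coordinates} of the equilibrium. Since $K$ preserves null sets, we may exclude any null set of coordinates by excluding a null set of games.

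\emph{Step 2: explanations are unique.} Regard $\zeta$ as a function on nonempty words that vanishes at each $ha\notin\sS$. Let $\kappa_\zeta^\lambda$, $I_\zeta$ and $s_\zeta$ be the kernels, the rate function and the levels of $\pi_y$ under the perturbed dynamics. We have $\kappa_\zeta^\lambda(z|u)=\kappa_0^\lambda(z|u)e^{\zeta(uz)}/Z_\zeta^\lambda(u)$, where $Z_\zeta^\lambda(u)$ normalizes. Hence $I_\zeta(\lambda)=I_0(\lambda)+G(\zeta,\lambda)$, where $I_0$ is $I_\zeta$ at $\zeta=0$ and
\[
G(\zeta,\lambda)=\sum_{|u|<L}\Big[\lambda(u)\log Z_\zeta^\lambda(u)-\sum_z\lambda(uz)\zeta(uz)\Big].
\]
The function $G$ is continuous, and for $uz\in\sH\cup\sS$,
\[
\frac{\partial G}{\partial\zeta(uz)}=\lambda(u)\kappa_\zeta^\lambda(z|u)-\lambda(uz)\in[-1,1].
\]
Fix $h\notin\Hm$. It follows that $\zeta\mapsto s_\zeta(h)$ is either identically infinite or Lipschitz. In the second case, let $\zeta$ be a point of differentiability, and let $\eta$ be the limit of a minimizing sequence for $s_\zeta(h)$. Testing $s_{\zeta'}(h)$ with this sequence gives
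\[
s_{\zeta'}(h)\le s_\zeta(h)+G(\zeta',\eta)-G(\zeta,\eta)\qquad\text{for all }\zeta'.
\]
Equality holds at $\zeta'=\zeta$, so the gradients agree there:
\begin{equation}\label{recover}
\eta(uz)=\eta(u)\kappa_\zeta^\eta(z|u)-\frac{\partial s_\zeta(h)}{\partial\zeta(uz)}\qquad(uz\in\sH\cup\sS).
\end{equation}
For $ga\notin\sS$ we have $\pi_y(a|g)\in\{0,1\}$. So $\lambda(ga)=\lambda(g)\pi_y(a|g)$ whenever $I_\zeta(\lambda)<\infty$, and the same identity holds for $\eta$. Together with \eqref{recover}, this determines $\eta$ by induction on the length of words. Thus $\eta$ is unique for almost every $\zeta$, and it is a Borel function of $\zeta$.

\emph{Step 3: there are no ties.} Fix $\zeta$ outside the null sets of Step 2. For $ha\notin\sS$ and fixed $\lambda$, the difference $Q^\lambda(h,a)-\xi'(ha)$ depends on $\xi$ only through the values of $\xi'$ at strict extensions of $ha$. Consider the equations
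\begin{align*}
Q^{\lambda^\zeta}(h,a)&=V_y(h)&&(h\in\Hm,\ ha\notin\sS),\\
Q^\eta(h,a)&=Q^\eta(h,a')&&(h\notin\Hm,\ s_\zeta(h)<\infty,\ a\ne a'),
\end{align*}
where $\eta$ is the law found for $h$ in Step 2. Each of them determines $\xi'(ha)$ from the other coordinates. By Fubini's theorem, they all fail outside a null set of coordinates. Taking all types into account, we obtain (R1) and (R2) for every equilibrium of almost every game.

\emph{Step 4: finiteness.} Replace $y$ by the equivalent variables $(\pi_y,V_y)$ on $\Hm$, which range over a convex set of dimension $|\sS|$. In these variables $K$ is Lipschitz on bounded sets, and the equilibria of any one game have bounded coordinates. By the area formula, almost every game has finitely many preimages in each bounded set. It therefore has finitely many equilibria.

\emph{Step 5: every equilibrium is a limit.} Exclude also the images of the coordinates at which $k$ or $q$ is not differentiable, or at which $\det DK=0$. Take an equilibrium $\lm$ of a remaining game, with the type of its self-consistent completion, and let $(\phi,y^*,\xi')$ be its coordinates. Then $\hp=\pi_{y^*}$, and the matrix $A=\partial_yk(\phi,y^*)$ is invertible.

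Let all $N$ agents use $\pi_y$. For $ha\in\sS$ put
\[
k^N(y)(ha)=V_y(h)-\rE\big[c(h,a,e^N(t))+U\,\big|\,E_1(ha)\big].
\]
Here $U=0$ if $t=T$, and $U=V_y(h_1(t+1))$ if $h_1(t+1)\in\Hm$. Otherwise $U$ is the total perturbed cost of Agent 1 from time $t+1$ on.

On a small closed ball around $y^*$, the law $\lambda^{(\phi,y)}$ charges all of $\sS$. Apply Lemma~\ref{forward}, with $n=0$, along convergent sequences of values of $y$. It shows that, on this ball, $k^N$ is defined for large $N$ and converges uniformly. Each $k^N$ is continuous. The limit $\tilde k$ satisfies
\[
|\tilde k(y)-k(\phi,y)|\le\mathrm{const}\sum_{ha\in\sS,\ hax\notin\Hm}q_{(\phi,y)}(x|h,a).
\]
Each summand is nonnegative, vanishes at $y^*$ and is differentiable there, so it is $o(|y-y^*|)$. Hence
\[
\tilde k(y)=\xi_{\sS}+A(y-y^*)+o(|y-y^*|).
\]
For each small $\rho>0$ and all large $N$, the map $y\mapsto y-A^{-1}(k^N(y)-\xi_{\sS})$ therefore sends the closed ball of radius $\rho$ around $y^*$ into itself. Brouwer's theorem gives $y^N\to y^*$ with $k^N(y^N)=\xi_{\sS}$.

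Let everyone use $\pi_{y^N}$. By this equation and backward induction, the expected remaining cost given $E_1(ha)$ equals $V_{y^N}(h)$ for every $ha\in\sS$. So at each reached history, all actions in use have the same remaining cost. These profiles track $\hp$ everywhere. By \eqref{exit}, Proposition~\ref{belief} and regularity, for large $N$ no unused action minimizes $Q_1^N(h,\cdot\,)$ at a reached history.

Now argue backward in time. If the policy is optimal at the reached successors of $h$, then the common remaining cost of the actions in use equals their value of $Q_1^N(h,\cdot\,)$. This value must be the minimum, so the policy is optimal at $h$. Thus $\pi_{y^N}$ is a symmetric Nash equilibrium for large $N$. By Lemma~\ref{forward}, $d^N\to\lm$.
\end{proof}

\section{Conclusion}

For finite mean-field games with decentralized information, we have identified the rate function of Nash equilibria that converge to a regular mean-field equilibrium and are symmetric or have a pure limit. It is generated by the policy that answers each rare history with the best reply to its most likely explanation. Three cases remain open: asymmetric equilibria with a randomized limit, the infinite horizon, and general state spaces. In the last two the levels need not be well ordered, so the finite recursion is not available. In the continuous example of Section~\ref{compare} it becomes the Volterra equation $g(1+v)=\frac v2+\frac14\int_0^vg(1+w)\,dw$, which suggests that a general theory should treat the level as a time variable.

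\end{document}
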